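# Exact Delay Margin of Fixed-Gain Artificial Time-Delay Control with Barrier Constraints for Euler–Lagrange Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay estimation (TDE) cancels unknown robot dynamics using torque and acceleration data that are $L$ seconds old. Barrier feedback can be added to enforce position and velocity constraints. We determine the worst-case delay margin for bounded torque of this combination. The setting is continuous time with exact measurements, a constant diagonal TDE gain, and a non-adaptive joint-wise barrier law whose position barrier is steeper than logarithmic. Let the inertia have eigenvalues in $[\psi_1,\psi_2]$ and change at rate at most $\mu$ along constrained motions. For two or more joints, the margin is infinite if $\psi_2/\psi_1<3+2\sqrt2$. If $\psi_2/\psi_1>3+2\sqrt2$, it equals
$$L^*=\frac{\psi_1+\psi_2-\sqrt{\psi_1^2-6\psi_1\psi_2+\psi_2^2}}{2\mu}.$$
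Below the margin, an explicit gain keeps the torque and the TDE error bounded from every admissible initial state, for unknown forces of arbitrary growth in the state. Above it, every diagonal gain gives unbounded torque for some robot, reference, initial data and bounded disturbance. This includes the gains that satisfy the standard TDE stability condition.

## I. Introduction

A robot in contact with its surroundings must respect position and velocity limits although the forces acting on it are poorly known. A useful guarantee must also show that the limits are enforced with bounded torque.

Artificial time-delay control [2], [3] replaces the inertia $M$ by a constant gain $\bar M$ and estimates all remaining terms by their value at time $t-L$. Its standard stability condition [3] is
$$\|I-M^{-1}\bar M\|<1. \tag{1}$$
The delay does not appear in (1). Jung, Chang and Kang [4] describe stability at nonzero delay as a long-standing problem and study it through an approximate discrete model. Harandi [5] points out that the usual proof of a bounded TDE error is circular, since it presupposes bounded velocity and acceleration. State-dependent bounds on the TDE error were proposed in [6].

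Constraints can be enforced by barrier Lyapunov functions [7] or by funnel control [8], [9]. Funnel control needs no model, but it does not cancel the unknown forces. Its sampled version [10] and its version with a delay-based velocity estimate [11] come with sufficient bounds on the sampling period or delay. These bounds depend on the size of the forces.

Gupta et al. [1] recently combined TDE with joint-wise position and velocity barriers and an adaptive switching term. They impose no design condition beyond (1). Their bound on the TDE error treats integrals of closed-loop signals over a moving window as uniformly bounded, so the difficulty noted in [5] remains. This leaves open when TDE with barrier feedback has bounded torque. We study the question for a non-adaptive form of their architecture, the law (5) below. The contributions are:

- **A global guarantee at fixed delay.** Under a matrix inequality involving only $\bar M$, the present inertia and the delayed inertia, all closed-loop signals are bounded. For Lipschitz forces and reference acceleration, the TDE error is ultimately $O(L)$ (Theorem 1).
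- **Failure of the standard condition.** Under (1), a bounded and possibly discontinuous disturbance can drive the mean-square torque per delay interval to infinity (Theorem 2). This happens even for a planar two-link arm following a fast reference.
- **The exact margin.** For prescribed inertia bounds and inertia rate, the two results meet. They give the critical ratio $3+2\sqrt2$, the margin $L^*$ and an optimal gain (Theorem 3). The two equality cases are not decided.

We are not aware of an earlier exact delay margin for TDE control of constrained nonlinear robots. The proofs adapt three classical ideas: Popov's multiplier, Chetaev's instability argument [12], and Krasovskii functionals for neutral equations [13].

Section II states the problem and Section III the controller. Section IV proves the theorems, Section V treats a two-link arm, and Section VI concludes.

We write $x_L(t)=x(t-L)$, and $\|\cdot\|$ is the 2-norm. The symbol $\circ$ denotes the entrywise product. Inequalities between vectors are entrywise, and $\succeq$ is the order on symmetric matrices. Positive constants $c,C$ may change from line to line. Statements about accelerations and torques hold almost everywhere.

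## II. System and Problem Formulation

Consider the robot
$$M(q)\ddot q+H(q,\dot q,t)=\tau,\qquad q,\tau\in\mathbb R^n. \tag{2}$$

**Property 1.** $M$ is symmetric and $C^1$, and $\psi_1I\preceq M(q)\preceq\psi_2I$ with $\psi_1>0$. We put $\kappa=\psi_2/\psi_1$.

**Assumption 1 (Uncertainty).** $H$ is measurable in $t$. On bounded sets of $(q,\dot q)$ it is bounded and Lipschitz in $(q,\dot q)$, uniformly in $t$. No bound or growth rate of $H$ is known.

The reference $q^d$ is $C^2$, with $q^d,\dot q^d,\ddot q^d$ bounded. The error $e=q-q^d$ must satisfy
$$|e_i(t)|<k_{pi}(t),\qquad |\dot e_i(t)|<k_{vi}(t),\qquad i=1,\dots,n. \tag{3}$$
The functions $k_{pi},k_{vi}$ are $C^1$, bounded and bounded away from zero, with bounded derivatives. As in [9], we assume
$$\inf_{t\ge0}\big(k_{vi}(t)+\dot k_{pi}(t)\big)>0, \tag{4}$$
so that the position bound never shrinks faster than the error is allowed to move.

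A *constrained motion* is a $C^1$ curve on $[0,\infty)$ that satisfies (3). A *task* is a pair $(M,q^d)$. For $\mu>0$, the class $\mathcal T(\psi_1,\psi_2,\mu)$ consists of the tasks that satisfy Property 1 and
$$\Big\|\frac{d}{dt}M(q(t))\Big\|\le\mu\quad\text{along every constrained motion.}$$
Constrained motions have uniformly bounded position and velocity, so every task belongs to such a class.

**Control Objective.** Keep (3) for all $t\ge0$ with bounded torque, for every $H$ satisfying Assumption 1 and all admissible initial data. A gain $\bar M$ with which the controller below achieves this is called *safe* for the task.

## III. Proposed Control Solution

Let $\bar M=\operatorname{diag}\{\bar m_i\}\succ0$ be constant, and let $N=\tau-\bar M\ddot q$. The control law is
$$\begin{aligned}
\tau&=\hat N+\bar M(\ddot q^d-b),& \hat N&=\tau_L-\bar M\ddot q_L\quad(t\ge L),\\
b&=p+f+b_0,& p&=K_PD_P^{\,r}e,\quad f=K_DD_D\dot e,
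\end{aligned} \tag{5}$$
where
$$D_P=\operatorname{diag}\Big\{\frac1{k_{pi}^2-e_i^2}\Big\},\qquad D_D=\operatorname{diag}\Big\{\frac1{k_{vi}^2-\dot e_i^2}\Big\}.$$
The scalars $K_P,K_D>0$ and $r>1$ are arbitrary. The term $b_0$ is an optional nominal controller. Its components $b_{0i}(t,e_i,\dot e_i)$ are bounded and Lipschitz on the set (3). Admissible initial data consist of a state satisfying (3) and a bounded measurable $\hat N$ on $[0,L)$.

With $r=K_P=K_D=1$ and $b_0=0$, (5) is the law in [1, Eq. (7)] without its adaptive term. Remark 1 discusses $r=1$.

Put $a=\ddot e$ and $h=(M-\bar M)\ddot q^d+H$. The closed loop is
$$Ma=\hat N-h-\bar Mb,\qquad N=(M-\bar M)a+h, \tag{6}$$
with $\hat N=N_L$ for $t\ge L$. Hence, for $t\ge L$,
$$Ma-(M_L-\bar M)a_L=h_L-h-\bar Mb. \tag{7}$$
The *TDE error* is $\sigma=\bar M^{-1}(\hat N-N)=a+b$. The constraints bound $h$, but they do not bound $a$ or $b$.

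### A. Storage function of the barrier feedback

Let $\nu=2r/(2r-1)\in(1,2)$.

**Lemma 1.** *For every $\varepsilon>0$ there is a $C^1$ function $W(t,e,\dot e)\ge0$ on the set (3) with two properties. It is bounded on a subset exactly when $\|D_P\|+\|D_D\|$ is. Along every motion in (3) with absolutely continuous velocity,*
$$\dot W\le a^T\bar Mb+\varepsilon(\|a\|^2+\|b\|^2)-cW^\nu+C. \tag{8}$$

*Proof.* Fix one joint and drop its index. Put
$$v=\dot e,\qquad g=p+f,\qquad \Lambda=\frac1{k_p^2-e^2},\qquad B=\frac{K_D}2\log\frac{k_v^2}{k_v^2-v^2}.$$
Then $\Lambda\ge c$, $\dot\Lambda=2\Lambda^2(ev-k_p\dot k_p)$ and $\dot B=fa-(\dot k_v/k_v)vf$. Therefore
$$\frac d{dt}(B+pv)\le ga+C(|f|+\Lambda^{r+1}). \tag{9}$$
We claim that, for some $c_1,C_1>0$,
$$\frac d{dt}\Lambda^{2r-1}+c_1(\Lambda^{2r}+f^2)\le C_1g^2+C. \tag{10}$$

First consider the region where the two barriers oppose each other, namely $|e|>k_p-\delta$, $|v|>k_v-\delta$ and $ev<0$. For a small fixed $\delta$, (4) gives
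$$ev-k_p\dot k_p\le-k_p(k_v+\dot k_p)+\delta(k_p+k_v)\le-c.$$
So $\frac d{dt}\Lambda^{2r-1}\le-c\Lambda^{2r}$ there. Since $f^2\le2g^2+C\Lambda^{2r}$, (10) holds for small $c_1$.

Outside this region, $p$ is bounded, or $f$ is bounded, or $pf\ge0$. In each case $p^2+f^2\le2g^2+C$. Also $\frac d{dt}\Lambda^{2r-1}\le C\Lambda^{2r}\le C(p^2+1)$. This proves (10).

Set $W_i=B+pv+(\varepsilon/C_1)\Lambda^{2r-1}+C_2$. Since $r<2r-1$, we can choose $C_2$ so that
$$W_i\ge B+\frac{\varepsilon}{2C_1}\Lambda^{2r-1}.$$
Since $r+1<2r$, (9) and (10) give
$$\dot W_i\le ga+\varepsilon g^2-c(\Lambda^{2r}+f^2)+C.$$
From $0\le B\le vf/2$ we get $W_i^\nu\le C(\Lambda^{2r}+f^2+1)$. As $b_0$ is bounded, $ga\le ba+\varepsilon a^2+C$ and $g^2\le2b^2+C$. Take $W=\sum_i\bar m_iW_i$ and rescale $\varepsilon$. ∎

From now on $\varepsilon$ is fixed and small. The required smallness depends only on $\psi_1,\psi_2,\bar M$ and, where (11) below is used, on its margin $\varepsilon_0$.

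**Remark 1 (The exponent $r=1$).** For a given $\varepsilon$, Lemma 1 also holds with $r=1$ and $\nu=2$ if $K_P$ is large. In (10) and in $W_i$, replace $\Lambda^{2r-1}$ and $\Lambda^{2r}$ by $K_P^2\Lambda$ and $K_P^2\Lambda^2$. Then $c_1,C_1$ do not depend on $K_P$. The terms to be absorbed are only $|pv|\le CK_P\Lambda$ and $|v\dot p|\le CK_P\Lambda^2$.

**Lemma 2.** *Let $\mathcal A$ be $M$ or $\bar M$. Suppose that a motion in (3) satisfies $\mathcal Aa=F-\bar Mb$, with $\|F\|\le\bar F$, on an interval starting at $t_*$. Then on that interval*
$$W\le\max\{W(t_*),\,C(1+\bar F^2)\}.$$
*For every $L$ and $\bar M$, the closed loop has a unique solution on $[0,\infty)$. It satisfies (3), and its torque is bounded on bounded intervals.*

*Proof.* Substitute $a=\mathcal A^{-1}(F-\bar Mb)$ in (8). The term $-b^T\bar M\mathcal A^{-1}\bar Mb$ absorbs the other terms containing $b$. This leaves $\dot W\le-cW+C(1+\bar F^2)$, which proves the bound.

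On each interval $[kL,(k+1)L)$, (6) is an ordinary differential equation that is locally Lipschitz in the state. By induction on $k$, $F=\hat N-h$ is bounded there. The bound on $W$ keeps the solution away from the boundary of (3), so it extends over the interval with $b$, $a$ and $N$ bounded. ∎

Thus (3) holds with no design condition at all if unlimited torque is available. The design question is whether the torque stays bounded as $t\to\infty$.

### B. Gain design

We replace (1) by the condition
$$\begin{bmatrix}2M-Q&M_L-\bar M\\ M_L-\bar M&Q_L\end{bmatrix}\succeq\varepsilon_0I, \tag{11}$$
where $\varepsilon_0>0$ and $Q=Q(q)$ is continuous, symmetric and positive definite. The controller does not use $Q$. If $M_L=M$ and $Q=M$, the matrix in (11) is positive definite exactly when $\bar M\prec2M$. This inequality follows from (1), and is equivalent to (1) for scalar gains.

For $\kappa>3+2\sqrt2$, let $\Delta_-<\Delta_+$ be the roots of
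$$\Phi(\Delta)=\Delta^2-(\psi_1+\psi_2)\Delta+2\psi_1\psi_2.$$
Since $\Phi(2\psi_1)>0>\Phi\big((2+\sqrt2)\psi_1\big)$, we have
$$2\psi_1<\Delta_-<(2+\sqrt2)\psi_1. \tag{12}$$

**Lemma 3.** *Let $\bar M=\bar mI$ and $\|M-M_L\|\le\Delta$. Then (11) holds in each of the following cases:*

*(a) $\Delta/2<\bar m<2\psi_1-\Delta/2$;*

*(b) $\kappa<3+2\sqrt2$ and $\bar m=(\psi_1+\psi_2)/4$;*

*(c) $\kappa>3+2\sqrt2$, $\Delta<\Delta_-$ and $\bar m=\Delta_-/2$.*

*In each case $Q$ is affine in $M$. Its coefficients and $\varepsilon_0$ depend only on $\psi_1,\psi_2,\Delta,\bar m$.*

*Proof.* The possible pairs $(M,M_L)$ lie in the compact set defined by the spectral bounds and $\|M-M_L\|\le\Delta$. It therefore suffices to show on this set that $Q_L\succ0$ and that the Schur complement
$$Z=2M-Q-(M_L-\bar mI)^2Q_L^{-1}$$
is positive definite. Here $Q_L$ commutes with $M_L$.

(a) Take $Q=M-\gamma I$ with $\gamma<\psi_1$. Then
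$$Z=M-M_L+2\bar mI-(\bar m-\gamma)^2(M_L-\gamma I)^{-1}.$$
If $\bar m<\psi_1$, the choice $\gamma=\bar m$ gives $Z\succeq(2\bar m-\Delta)I$. Otherwise take $\gamma=2\psi_1-\bar m-\delta$ with $\delta>0$ small. This gives $Z\succeq(4\psi_1-2\bar m-\Delta-4\delta)I$.

(b) Take $Q=2M-\bar mI$. The assumption on $\kappa$ says that $2\bar m^2<\psi_1\psi_2$. For $m\in[\psi_1,\psi_2]$,
$$\bar m(2m-\bar m)-(m-\bar m)^2=(m-\psi_1)(\psi_2-m)+\psi_1\psi_2-2\bar m^2>0.$$
Applied to the eigenvalues of $M_L$, this gives $Q_L\succ0$ and $Z\succ0$.

(c) Take $\gamma=\Delta_-/\Delta_+\in(0,1)$ and $Q=(1+\gamma)M-\bar mI$. Using the sum and product of the roots of $\Phi$,
$$\begin{aligned}
&\big[(1-\gamma)(m-\Delta_-)+\bar m\big]\big[(1+\gamma)m-\bar m\big]-(m-\bar m)^2\\
&\qquad=2\gamma\bar m\big[(1+\gamma)m-\bar m\big]-\gamma^2m^2=\gamma^2(m-\psi_1)(\psi_2-m)\ge0.
\end{aligned}$$
The second line shows that $Q_L\succ0$. Moreover $2M-Q\succeq(1-\gamma)(M_L-\Delta I)+\bar mI$. Hence $Z\succeq(1-\gamma)(\Delta_--\Delta)I$. ∎

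## IV. Closed-Loop System Stability

### A. Bounded torque

**Theorem 1.** *Suppose that (11) holds for $t\ge L$ along every constrained motion.*

*(a) The gain $\bar M$ is safe. The signals $\tau,\sigma,D_P,D_D$ are bounded, with ultimate bounds independent of the initial data.*

*(b) Suppose also that $\ddot q^d$ is Lipschitz and that $H$ is Lipschitz in $t$, uniformly on bounded sets of states. Then $\limsup_{t\to\infty}\|\sigma\|\le CL$. If moreover $b_0=0$ and all $\dot k_{pi}\to0$, then $\limsup_{t\to\infty}(\|e\|+\|\dot e\|)\le CL$.*

*The constant $C$ is independent of the initial data. It is the same for all $L\in(0,L_0]$ for which (11) holds with the same $Q$ and $\varepsilon_0$.*

*Proof.* Along constrained motions, $cI\preceq Q\preceq CI$. Evaluate (11) on the vector $(x,-y)$. For some $\theta\in(0,1)$ and all $x,y$, this gives
$$x^T\big[Mx-(M_L-\bar M)y\big]\ge\tfrac12x^TQx-\tfrac\theta2y^TQ_Ly+\tfrac{\varepsilon_0}4(\|x\|^2+\|y\|^2). \tag{13}$$
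If a locally bounded signal $x$ satisfies $Mx-(M_L-\bar M)x_L=F$, then (13) gives $x^TQx\le\theta x_L^TQ_Lx_L+C\|F\|^2$. Hence
$$\limsup\|x\|\le C\limsup\|F\|. \tag{14}$$

(a) Let $S=\frac12a^TQa$. By (7) and (13),
$$a^T\bar Mb\le\theta S_L-S-\tfrac{\varepsilon_0}4(\|a\|^2+\|a_L\|^2)+\|a\|\,\|h-h_L\|.$$
Equation (7) also gives $\|b\|^2\le C(\|a\|^2+\|a_L\|^2+\|h-h_L\|^2)$. Inserting both estimates in (8), with $\varepsilon$ small, yields
$$\dot W+S\le\theta S_L-cW^\nu+C(1+\|h-h_L\|^2). \tag{15}$$
This inequality holds at any time at which (11) does.

By Lemma 2 the solution is a constrained motion, so $h$ has a bound that is independent of the solution. Define
$$V(t)=W+\int_{t-L}^t\theta^{(t-s)/L}S(s)\,ds.$$
The derivative of the integral is $S-\theta S_L$ plus $(\log\theta)/L$ times the integral. Thus (15) gives $\dot V\le-cV+C$ for $t\ge L$, uniformly in $L\le L_0$.

It follows that $W$, $D_P$, $D_D$ and $b$ are bounded, with uniform ultimate bounds. Applying (14) to (7) gives the same for $a$. It then holds for $\sigma=a+b$ and $\tau=M\ddot q+H$.

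(b) By (a), for large $t$ the signals $b,h,M$ are Lipschitz in time, with constants independent of $L$ and of the initial data. Subtract from (7) its delayed copy and put $\tilde a=a-a_L$. This gives
$$M\tilde a-(M_L-\bar M)\tilde a_L=O(L).$$
By (14), $\limsup\|\tilde a\|\le CL$. The bound on $\sigma$ follows from
$$-\bar M\sigma=(M-\bar M)\tilde a+(M-M_L)a_L+h-h_L.$$

If $b_0=0$, each joint satisfies $\ddot e_i+\gamma_i(t)\dot e_i+p_i=\sigma_i$. For large $t$ we have $c\le\gamma_i\le C$ and $ce_i^2\le e_ip_i\le Ce_i^2$. For small $\delta>0$, the function
$$U=\tfrac12\dot e_i^2+\int_0^{e_i}p_i(t,x)\,dx+\delta e_i\dot e_i$$
is comparable to $e_i^2+\dot e_i^2$ and satisfies $\dot U\le-(c-C|\dot k_{pi}|)U+C\sigma_i^2$. The last claim follows. ∎

### B. Unbounded torque

The instability arises as follows. Suppose that joint 2 is held at its velocity limit while joint 1 accelerates. Holding it takes the torque $M_{21}a_1$. The estimator records this torque and replays it $L$ seconds later. If joint 1 is then the one being held, joint 2 accelerates by $M_{21}(t-L)a_1/M_{22}(t)$. When the inertia has changed in between, repeating this exchange can amplify the acceleration.

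Let $t_k=(k+\frac12)L$.

**Theorem 2.** *Suppose that the following hold along every constrained motion, with the same constants and sequences.*

*(i) For some $\ell\in(0,L/2)$, (11) holds on the windows $[kL,kL+\ell]$, $k\ge1$.*

*(ii) There are $\rho>1$, $c_0>0$, an integer $K\ge1$ and vectors $\xi_k\in\mathbb R^n$, $\eta_k\in\{\pm1\}^n$ with $\xi_{k+K}=-\xi_k$ and $\eta_{k+K}=-\eta_k$. With $A_k=M(q(t_k))$, they satisfy*
$$\eta_k\circ\xi_k\ge0,\qquad \eta_k\circ(A_k-\bar M)\xi_{k+1}\ \ge\ \rho\,\eta_k\circ A_k\xi_k\ \ge\ c_0\mathbf 1. \tag{16}$$

*Then, for every $H$ satisfying Assumption 1 and all admissible initial data, there is a bounded measurable $d(t)$ with the following effect. When $H$ is replaced by $H+d$, the TDE error is unbounded and*
$$\int_{kL}^{(k+1)L}\|\tau\|^2dt\to\infty\qquad(k\to\infty).$$

*Proof.* It suffices to construct such a solution of (6) with $h$ bounded. The function $d=h-(M-\bar M)\ddot q^d-H$, evaluated along that solution, is then bounded and reproduces it by uniqueness.

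We use two modes. In the *free mode*, $h=0$. In the *steering mode*, we prescribe a bounded $\sigma$, solve $a=\sigma-b$, and set
$$h=\hat N-\bar M\sigma-(M-\bar M)a.$$
Then (6) holds with $N=\hat N-\bar M\sigma$. By Lemma 2, both modes have solutions that stay in (3).

We will choose a small $T\in(0,L/2-\ell)$ and then large constants $G,G'$. We steer with

- $\sigma=0$ on $[kL+\ell,\,t_k-T)$, for all $k\ge0$;
- $\sigma=-G\eta_k$ on $[t_k-T,\,t_k)$, for all $k\ge0$;
- $\sigma=\bar M^{-1}(\hat N-G'\xi_1)$ on the single interval $[t_0,t_0+T]$, so that $N=G'\xi_1$ there.

At all other times the mode is free. Below, $c$ and $C$ are independent of $k,T,G,G'$.

*Step 1: the windows restore a uniform distance from the constraints.* On each window with $k\ge1$, (15) holds with $h=h_L=0$. Write $t=kL+s$ and multiply (15) by $s^{2r}$. Young's inequality gives $2rs^{2r-1}W\le cs^{2r}W^\nu+C$. Integrating over $[0,\ell]$, we obtain
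$$\ell^{2r}W(kL+\ell)+E_k\le\theta E_{k-1}+C,\qquad E_k=\int_0^\ell s^{2r}S(kL+s)\,ds.$$
The values $E_0$ and $W(\ell)$ are fixed by the initial data. Hence $W(kL+\ell)\le C$ for all $k$, and Lemma 2 gives $W(t_k-T)\le C$.

The distance $k_{pi}-|e_i|$ changes at a bounded rate. For small $T$ it therefore stays bounded away from zero on $[t_k-T,t_k+T]$, so
$$\|b-f\|\le C\quad\text{on }[t_k-T,\,t_k+T]. \tag{17}$$

*Step 2: $h$ is bounded.* For fixed $G$, Step 1 and Lemma 2 bound $a$ on $[kL+\ell,t_k)$, uniformly in $k$. For $s\in[\ell,L/2)$,
$$N(kL+s)=\hat N(s)-\bar M\sum_{j=0}^k\sigma(jL+s).$$
These sums are bounded because $\eta_{k+K}=-\eta_k$. So $h=N-(M-\bar M)a$ is uniformly bounded on these intervals. It is also bounded on $[t_0,t_0+T]$, and it vanishes elsewhere.

*Step 3: at time $t_k$ every joint is near a velocity limit.* Consider the gap $\gamma=k_{vi}+\eta_{k,i}\dot e_i$. It lies in $(0,2\bar k)$, where $\bar k=\sup_{i,t}k_{vi}$. Since $-\eta_{k,i}f_i\le K_D/\gamma$, on $[t_k-T,t_k)$ we have
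$$\dot\gamma\le C+K_D/\gamma-G.$$
Choose $G=C+(K_D+2\bar k)/T$. Then $\dot\gamma\le-2\bar k/T$ whenever $\gamma\ge T$. Hence $\gamma(t_k)\le T$.

*Step 4: amplification.* For $k\ge1$ and $s\in[0,T]$, put
$$Y_k(s)=\dot e(t_k+s)-\dot e(t_k),\qquad P_k(s)=\xi_k^TA_kY_k(s).$$
Step 3 and the constraints give $\eta_k\circ Y_k\ge-CT\mathbf 1$. Combined with (16), this yields
$$P_k\ge c\|Y_k\|-CT,\qquad \xi_{k+1}^T(A_k-\bar M)Y_k\ge\rho P_k-CT. \tag{18}$$

By the first inequality and Step 3, there is $\alpha>0$, independent of small $T$, such that $P_k(s)\le\alpha$ implies $\eta_k\circ\dot e(t_k+s)\le0$. In that case $\xi_k\circ f\le0$, and (17) gives $-\xi_k^T\bar Mb\ge-C$.

Since $\dot M$ and $Y_k$ are bounded, integration by parts gives
$$\int_{t_k}^{t_k+s}Ma\,dt=A_kY_k(s)+O(T).$$
Now integrate (6) for $k=1$, or (7) for $k\ge2$, over $[t_k,t_k+s]$, and multiply by $\xi_k^T$. Using (18), we find a constant $C_3$ such that, whenever $P_k\le\alpha$ on $[0,s]$,
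$$P_k(s)\ge\begin{cases}G'\|\xi_1\|^2s-C_3T,&k=1,\\ \rho P_{k-1}(s)-C_3T,&k\ge2.\end{cases} \tag{19}$$

*Step 5: the rise times tend to zero.* Let $\alpha'=2\alpha/(1+\rho)<\alpha$. Fix $T$ so small that, in addition, $\rho\alpha'-C_3T>\alpha$. Let $s_k'<s_k$ be the first times at which $P_k$ reaches $\alpha'$ and $\alpha$.

By (16), $\xi_1\ne0$. So (19) shows that $s_1\le T$ exists when $G'$ is large. Suppose that $s_{k-1}$ exists. If $P_k\le\alpha$ on $[0,s_{k-1}']$, then (19) gives $P_k(s_{k-1}')>\alpha$, a contradiction. Hence $s_k$ exists and $s_k<s_{k-1}'$.

The intervals $[s_k',s_k]\subset[0,T]$ are therefore disjoint, and their lengths tend to zero. On each of them $P_k$ rises by $\alpha-\alpha'$. By the Cauchy–Schwarz inequality,
$$\int_{t_k+s_k'}^{t_k+s_k}\|a\|^2dt\ge\frac{c}{s_k-s_k'}\to\infty.$$
The claim about the torque follows from $\tau=Ma+h+\bar M\ddot q^d$. Finally, if $\sigma$ were bounded, Lemma 2 applied to $a=\sigma-b$ would bound $a$. ∎

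**Remark 2 (Interaction of the two loops).** With $\hat N=0$, Lemma 2 gives bounded torque. With $b$ and $h$ bounded, (6) gives $N=(I-\bar MM^{-1})N_L+O(1)$, which is a stable recursion when (1) holds uniformly. The instability needs both the estimator and the barrier.

### C. The exact margin

**Theorem 3.** *Let $n\ge2$ and $\kappa\ne3+2\sqrt2$. Fix any constraints as in Section II and any feedback $b$ as in (5). Define*
$$(L^*,\bar m^*)=\begin{cases}\big(\infty,\ (\psi_1+\psi_2)/4\big),&\kappa<3+2\sqrt2,\\ \big(\Delta_-/\mu,\ \Delta_-/2\big),&\kappa>3+2\sqrt2.\end{cases}$$

*(a) If $L<L^*$, the gain $\bar m^*I$ is safe for every task in $\mathcal T(\psi_1,\psi_2,\mu)$, and Theorem 1 applies.*

*(b) If $L>L^*$, every positive diagonal gain is unsafe for some task in $\mathcal T(\psi_1,\psi_2,\mu)$.*

*Proof.* (a) Along constrained motions, $\|M-M_L\|\le\mu L$. Apply Lemma 3(b) or (c), and then Theorem 1.

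(b) The controller acts joint by joint. We may therefore take $n=2$ and append decoupled joints of constant inertia $\psi_1$.

Suppose first that some $\bar m_i>2\psi_1$. Take $M=\psi_1I$, $q^d=0$ and $H=0$. Then (7) reads
$$a_i=(1-\bar m_i/\psi_1)(a_i)_L-(\bar m_i/\psi_1)b_i,$$
and $b_i$ is continuous. A step in $\hat N_i$ at time $L/2$ produces jumps of $a_i$ at the times $t_k$ that grow geometrically. So the torque is unbounded.

From now on $\bar m_1,\bar m_2\le2\psi_1$. We construct a task that satisfies the hypotheses of Theorem 2.

*Step 1: an amplifying inertia.* For $\delta\in(\Delta_-,\mu L)$ close to $\Delta_-$, put
$$m_0=\frac{\psi_1+\psi_2}2,\quad x=m_0-\frac\delta2,\quad y=m_0+\frac\delta2,\quad \beta=\frac12\sqrt{(\psi_2-\psi_1)^2-\delta^2}.$$
Then $\beta^2-x^2=-\Phi(\delta)/2>0$. As $\delta\downarrow\Delta_-$, we have $y-\beta\to\Delta_-$, which exceeds $\bar m_i$ by (12). So we can fix $\delta$ such that
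$$y-\bar m_i>\beta>x>0,\qquad i=1,2. \tag{20}$$

Define
$$\mathcal M(t)=\begin{bmatrix}m_0-w(t)&z(t)\\ z(t)&m_0+w(t)\end{bmatrix}.$$
Here $w$ is a smoothed triangular wave with
$$w(t+L)=-w(t),\quad w(0)=0,\quad w(L/2)=\max|w|=\delta/2,\quad \max|\dot w|<\mu.$$
Such a wave exists because $\delta<\mu L$.

To define $z$, take a smooth even function $\phi$ with $|\phi|\le\beta$ and $\phi(0)<0$ that has exactly two zeros and equals $\beta$ outside a bounded interval. After a dilation, its slope is as small as we wish and $\phi(jL)\ne0$ for all integers $j$. For a large even $K$, let $z(t)=\phi(t-L/2)$ for $|t-L/2|\le KL/2$, and extend $z$ with period $KL$.

The eigenvalues $m_0\pm\sqrt{w^2+z^2}$ of $\mathcal M$ lie in $[\psi_1,\psi_2]$, and $\max\|\dot{\mathcal M}\|<\mu$. The samples $z_k=z(t_k)$ are nonzero. In one period an odd number of them are negative, and the number that differ from $\beta$ does not depend on $K$.

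*Step 2: the vectors in (16).* Let $\zeta_0=1$ and $\zeta_{k+1}=\lambda_k\operatorname{sgn}(z_k)\zeta_k$, where the $\lambda_k>0$ are $K$-periodic. Set
$$\begin{aligned}
\xi_k&=(\zeta_k,0)^T,&\eta_k&=\operatorname{sgn}(\zeta_k)\,(1,\operatorname{sgn}z_k)^T&&(k\text{ even}),\\
\xi_k&=(0,\zeta_k)^T,&\eta_k&=\operatorname{sgn}(\zeta_k)\,(\operatorname{sgn}z_k,1)^T&&(k\text{ odd}).
\end{aligned}$$
Then $\eta_k\circ\xi_k\ge0$. Direct multiplication shows that
$$\eta_k\circ(\mathcal M(t_k)-\bar M)\xi_{k+1}>\eta_k\circ\mathcal M(t_k)\xi_k>0 \tag{21}$$
as soon as $\lambda_k|z_k|>x$ and $\lambda_k(y-\bar m_i)>|z_k|$ for $i=1,2$.

These two inequalities hold for all large $\lambda_k$. When $z_k=\beta$, (20) shows that they hold for a fixed $\lambda_k<1$. For large $K$ we can thus make $\prod_{k=0}^{K-1}\lambda_k\le1$, and then equal to $1$ by enlarging one factor. An odd number of the $z_k$ in a period are negative, so $\xi_{k+K}=-\xi_k$ and $\eta_{k+K}=-\eta_k$.

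*Step 3: the robot and the reference.* Let $\omega=2\pi/(KL)$ and $q^d(t)=R(\cos\omega t,\sin\omega t)^T$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Set
$$M(q)=\chi(\|q\|)\,\mathcal M(\arg(q)/\omega)+(1-\chi(\|q\|))\,\mathcal M(0).$$
Property 1 holds by convexity. Uniformly over constrained motions, $\arg q=\omega t+O(1/R)$ and $\frac d{dt}\arg q=\omega+O(1/R)$. Hence
$$M(q(t))=\mathcal M(t)+O(1/R),\qquad \frac d{dt}M(q(t))=\dot{\mathcal M}(t)+O(1/R).$$
For large $R$ the task belongs to $\mathcal T(\psi_1,\psi_2,\mu)$. By periodicity, (21) consists of finitely many strict inequalities, so (ii) also holds for large $R$.

*Step 4: the windows.* Since $w(kL)=0$, the matrices $\mathcal M(kL)$ belong to the compact family
$$\begin{bmatrix}m_0&z\\ z&m_0\end{bmatrix},\qquad|z|\le\beta.$$
Their eigenvalues are at least $m_0-\beta>\psi_1\ge\bar m_i/2$. By the observation following (11), condition (11) holds with $Q=M$ and a fixed $\varepsilon_0$ whenever $M$ and $M_L$ are close enough to the same member of this family. This is the case on all windows, provided that the slope of $\phi$ was chosen small, $\ell$ is small and $R$ is large. Thus (i) holds, and Theorem 2 completes the proof. ∎

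Condition (1) holds for every sufficiently small scalar gain. In contrast, Lemma 3(a) imposes the lower limit $\bar m>\Delta/2$, which is its only restriction when $\bar m\le\psi_1$. This limit is sharp if only $\psi_1$ and a bound on $\|M-M_L\|$ are prescribed.

**Proposition 1.** *Let $\bar M=\bar mI$, $\psi_1>0$, $L>0$ and $\Delta>2\bar m$. There is a two-joint task that satisfies the hypotheses of Theorem 2, with $M\succeq\psi_1I$ and with $\|M-M_L\|\le\Delta$ along all constrained motions.*

*Proof.* By scaling, assume $\bar m=1$. Fix $\delta\in(2,\Delta)$, a number $\gamma$ with $1<\gamma<\min\{2,\delta/2\}$, and a large odd $J$. For $0\le k\le J$, put $x_k=\psi_1+2+k\delta$, $z_k=(2k-J)/\sqrt J$, and
$$B_k=\begin{bmatrix}x_{J-k}&z_k\\ z_k&x_k\end{bmatrix},\qquad \xi_k=\begin{bmatrix}\zeta_k\\0\end{bmatrix},\qquad \eta_k=\begin{bmatrix}1\\ \operatorname{sgn}z_k\end{bmatrix}.$$
Here $\zeta_0=1$ and $\zeta_{k+1}=\zeta_kx_{J-k}/(x_{J-k}-\gamma)$ for $k<J$. With $\Omega$ the rotation by $+\pi/2$, extend these sequences by
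$$B_{k+J+1}=\Omega B_k\Omega^T,\qquad \xi_{k+J+1}=\Omega\xi_k,\qquad \eta_{k+J+1}=\Omega\eta_k.$$
The vectors change sign after $K=2(J+1)$ steps.

We have $B_k\succeq\psi_1I$, because $(x_{J-k}-\psi_1)(x_k-\psi_1)>J\ge z_k^2$. Also $B_{J+1}=B_J$, so $\|B_{k+1}-B_k\|\le\sqrt{\delta^2+4/J}<\Delta$ for all $k$.

Let $\chi$ be smooth and $L$-periodic with values in $[0,1]$, equal to $0$ near $kL$ and to $1$ at $t_k$. On $[kL,(k+1)L]$ set $\mathcal M=(1-\chi)x_0I+\chi B_k$. Then $\max\|\mathcal M-\mathcal M_L\|<\Delta$.

For $0\le k<J$, (21) holds because $\gamma>1$. For $k=J$, it reads
$$(\sqrt J,\ x_J-1)>\zeta_J\,(x_0,\ \sqrt J)>0.$$
This is true for large $J$, since $\zeta_J=O(J^{\gamma/\delta})=o(\sqrt J)$. The remaining $k$ follow because $\Omega$ is a signed permutation.

Realize $\mathcal M$ as in Step 3 above. Then (ii) holds for large $R$. Condition (i) holds because $\mathcal M=x_0I$ near every $kL$. ∎

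**Algorithm 1: Design steps**

1. Select constraints that satisfy (4), and any $K_P,K_D>0$ and $r>1$.
2. Bound $\psi_1$ and $\psi_2$. Obtain $\mu$ from a bound on $\partial M/\partial q$, the reference velocity and the velocity limits.
3. Set $\bar M=\bar m^*I$, choose $L<L^*$, and apply (5).

**Remark 3 (A simpler rule).** If $\psi_2$ is unknown, Lemma 3(a) allows $\bar m=\psi_1$ with any $L<2\psi_1/\mu$. When $\kappa>3+2\sqrt2$, (12) shows that this delay bound is within a factor $1.71$ of $L^*$. Neither rule involves $H$ or the initial state.

## V. Application to a Two-Link Arm

Consider a planar arm with link lengths $2$ and $1$ and a unit mass at the tip. The first link has unit moment of inertia about the shoulder, and the second link is massless. Then
$$M(q)=\begin{bmatrix}6+4\cos q_2&1+2\cos q_2\\ 1+2\cos q_2&1\end{bmatrix}.$$

### A. A safe design

Since $\det M\ge1$ and $\operatorname{tr}M\le11$, we may take $\psi_1=1/11$. Also $\|\dot M\|\le(2+2\sqrt2)|\dot q_2|$. By Remark 3, the gain $\bar M=I/11$ is safe whenever
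$$L\,\sup_t\big(|\dot q_2^d|+k_{v2}\big)\le0.037.$$
For $L=1$ ms, this permits elbow speeds up to $37$ rad/s for every $H$ satisfying Assumption 1.

### B. Failure of the standard condition

Let $\bar M$ be any positive diagonal gain that satisfies (1) at all configurations. At $q_2=0$, the inequality $\bar M\prec2M$ gives $(20-\bar m_1)(2-\bar m_2)>36$. Hence $\bar m_1<2$ and $\bar m_2<1/5$.

Take the fast reference $q_1^d=0$, $q_2^d=\frac\pi2(1+\sin(\pi t/L))$. At the times $t_k$, the matrix $\mathcal M=M(q^d)$ alternates between
$$\begin{bmatrix}2&-1\\-1&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}10&3\\3&1\end{bmatrix}.$$
Choose $K=2$, $\xi_0=(1,0)^T$, $\xi_1=(0,-\frac52)^T$, $\eta_0=(1,-1)^T$ and $\eta_1=(-1,-1)^T$. Then (21) becomes
$$\tfrac52(1,\ 1-\bar m_2)>(2,\ 1),\qquad (10-\bar m_1,\ 3)>(\tfrac{15}2,\ \tfrac52),$$
and both inequalities hold.

At every time $kL$ the reference has the same configuration, $q_2^d=\pi/2$. So (i) and (ii) hold when $\ell$ and $\sup k_{p2}$ are small. By Theorem 2, a bounded disturbance makes the torque and the TDE error unbounded, although (1) holds everywhere.

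## VI. Conclusions

For the fixed-gain TDE law (5) with barrier constraints, the standard condition (1) does not ensure bounded torque. The change of inertia over one delay interval also matters. With two or more joints, the worst-case delay margin is infinite for inertia ratios below $3+2\sqrt2$ and equals $\Delta_-/\mu$ for larger ratios. Below the margin, the guarantee covers all admissible initial data and needs no known bound on the forces.

The cases $L=L^*$ and $\kappa=3+2\sqrt2$ are not decided here. The analysis does not cover sampled inputs, measurement noise, actuator saturation or the adaptive term of [1]. Whether adaptation can enlarge the margin remains open.
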